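# ON THE WORST-CASE ORDER OF A TRUNCATED GAUSS-NEWTON METHOD WITH KRYLOV INNER ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a zero at which the Jacobian is locally Lipschitz and of full row rank, the truncated Gauss-Newton method with residual exponent $\nu\in(1,2]$ is known to converge with order at least $\nu$. We study how far this can be improved for $m\ge2$ equations when the inner solver is CG or MINRES, started at zero, in exact arithmetic. The worst-case R-order is exactly $\nu(3/(2\nu))^{1/\lceil m/2\rceil}$ for $35/24\le\nu\le3/2$, and exactly $\nu$ for $\nu\ge3/2$. For each fixed $\nu<3/2$ it exceeds $\nu$ by an amount of exact order $1/m$, and for $m=2$ we find it for all $\nu$. For $m\ge4$ and $\nu\ge6/5$ we also find the least possible upper Q-order, which equals $1/(2-\nu)$, $3/2$ and $\nu$ on three consecutive intervals.

*Mathematics Subject Classification.* 65H10, 65K05, 65F10.

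*Key words and phrases.* Truncated Gauss-Newton method, conjugate gradient method, R-order, worst-case examples.

## 1. Introduction

Let $2\le m\le n$ and let $f:\mathbb R^n\to\mathbb R^m$ be continuously differentiable. We are concerned with the underdetermined problem

$$\min_{x\in\mathbb R^n}\tfrac12\|f(x)\|^2 \tag{1.1}$$

near a *regular zero*, that is, a zero of $f$ at which $f'$ has full row rank and around which $f'$ is Lipschitz continuous.

For square systems, Dembo, Eisenstat and Steihaug [7] showed that Newton's method has order at least $\nu\in(1,2]$ if its linear equations are solved with residual $O(\|f(x_k)\|^\nu)$. The same order was obtained for the truncated Newton method with conjugate gradient (CG) inner iterations in [8], and, for $\nu<2$, at non-isolated minima in [12]. The value $\nu=3/2$ is a textbook choice [11]. For (1.1), a truncated Gauss-Newton method was introduced in [4] and analyzed for all $\nu\in[1,2]$ by Bao, Guu, Wang, Hu and Li [3]. The inner solver is left unspecified in [3]. Here it is CG or MINRES, in exact arithmetic.

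**Algorithm 1.1**

*Step 0:* Fix the inner solver, $x_0\in\mathbb R^n$, $\nu\in(1,2]$ and a bounded sequence $\theta_k\ge0$. Put $k:=0$.

*Step 1:* Put $b_k:=f(x_k)$ and $A_k:=f'(x_k)f'(x_k)^T$. Stop if $b_k=0$.

*Step 2:* Apply the inner solver to $A_ks=-b_k$, starting from $s=0$. Let $s_k$ be its first iterate for which $r_k:=A_ks_k+b_k$ satisfies

$$\|r_k\|\le\theta_k\|b_k\|^\nu. \tag{1.2}$$

*Step 3:* Put $x_{k+1}:=x_k+f'(x_k)^Ts_k$, increase $k$ by one and return to Step 1.

With MINRES, the steps are those of LSQR, that is, of CG applied to the usual Gauss-Newton normal equations.

We call an infinite sequence generated by Algorithm 1.1 *regular* if it converges to a regular zero $\bar x$. By [3, Lemma 3.2 and Theorem 3.3], a run started close enough to a regular zero either terminates or is regular, and

$$\|x_{k+1}-\bar x\|=O(\|x_k-\bar x\|^\nu). \tag{1.3}$$

If every residual satisfying (1.2) is allowed, then linear maps already show that nothing more is true. The residuals of a Krylov solver are not arbitrary, however. To measure the difference, we use the R-order and the upper Q-order (see [5]),

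$$R:=\liminf_{k\to\infty}\big|\ln\|x_k-\bar x\|\big|^{1/k},\qquad Q:=\limsup_{k\to\infty}\frac{\ln\|x_{k+1}-\bar x\|}{\ln\|x_k-\bar x\|}.$$

Fix $n\ge m$ and the solver. Let $R^*(\nu,m)$ and $Q^*(\nu,m)$ be the infima of $R$ and $Q$ over all $f$, all bounded $\{\theta_k\}$ and all regular sequences. The results quoted above give the lower bound $\nu$ for both, and we know of no better published bound. We prove that

$$R^*(\nu,m)=\begin{cases}\nu\left(\dfrac3{2\nu}\right)^{1/\lceil m/2\rceil},&35/24\le\nu\le3/2,\\[2mm] \nu,&3/2\le\nu\le2.\end{cases} \tag{1.4}$$

For every fixed $\nu\in(1,3/2)$ we show that $R^*(\nu,m)-\nu$ lies between two positive multiples of $1/m$, and we compute $R^*(\nu,2)$. We also prove that

$$Q^*(\nu,m)\ge q(\nu):=\begin{cases}1/(2-\nu),&1<\nu\le4/3,\\ 3/2,&4/3\le\nu\le3/2,\\ \nu,&3/2\le\nu\le2,\end{cases} \tag{1.5}$$

with equality if $\nu\ge4/3$, and also if $\nu\ge6/5$ and $m\ge4$.

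The closest earlier ideas concern restarted Krylov methods for a fixed linear system. For a fixed restart length, the reduction factor cannot improve from one cycle to the next; see Akaike [1], Forsythe [9], and Vecharynski and Langou [13, Theorem 5]. Non-increasing restart lengths are considered in [2], and the limiting directions in [6]. Our count of active spectral components, and our use of residuals supported on few eigenvalues, follow Forsythe. The new features are that the number of inner iterations may rise and fall, and that the nonlinearity can erase and create spectral components.

Section 2 collects the facts that we need about the algorithm and its inner solvers. The improved orders are proved in section 3, and the examples that limit them are constructed in section 4.

## 2. Preliminaries and auxiliary results

We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. The coordinate vectors are denoted by $e_i$.

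**Lemma 2.1.** *Let $\{x_k\}$ be regular with limit $\bar x$, and put $\bar A:=f'(\bar x)f'(\bar x)^T$. Then*

$$b_{k+1}=r_k+O(\|b_k\|^2),\quad \|b_{k+1}\|=O(\|b_k\|^\nu),\quad \|x_k-\bar x\|\asymp\|b_k\|,\quad A_k=\bar A+O(\|b_k\|).$$

*Proof.* For large $k$, we have $x_{k+1}-x_k=f'(x_k)^TA_k^{-1}(r_k-b_k)=O(\|b_k\|)$ and $b_k+f'(x_k)(x_{k+1}-x_k)=r_k$. Taylor's formula and (1.2) give the first two relations. Summing the steps gives $\|x_k-\bar x\|=O(\|b_k\|)$. The rest follows from the local Lipschitz continuity of $f$ and $f'$. □

Let $A$ be symmetric positive definite, and put $\sigma:=0$ for CG and $\sigma:=1$ for MINRES. The following facts are standard [10]. Up to and including termination, the $j$th residual for $As=-b$ is $r=p(A)b$, where $p(0)=1$, $\deg p=j$, and all zeros of $p$ lie in $[\lambda_{\min}(A),\lambda_{\max}(A)]$. Among the vectors $\tilde p(A)b$ with $\tilde p(0)=1$ and $\deg\tilde p\le j$, this residual minimizes $\langle r,A^{\sigma-1}r\rangle$, and it is characterized by

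$$\langle r,A^\sigma\pi(A)b\rangle=0\quad\text{for all polynomials $\pi$ with }\deg\pi<j. \tag{2.1}$$

In the examples we take $A=\Lambda:=\operatorname{diag}(1,\dots,m)$, and we denote the $j$th CG residual for $b=y$ by $\Phi_j(y)$. By (2.1), the $j$th MINRES residual for $b=\Lambda^{-1/2}y$ is $\Lambda^{-1/2}\Phi_j(y)$; cf. [6, section 9]. For $J\subseteq\{1,\dots,m\}$, put $\pi_J(\lambda):=\prod_{i\in J}(1-\lambda/i)$, and let $L_i$, $i\in J$, be the Lagrange basis polynomials for the nodes $J$.

**Lemma 2.2.** *Let $|J|=j\ge1$ and $y\in\mathbb R^m$. Suppose that $\mu:=\min_{i\in J}|y_i|>0$, put $\eta:=\max_{h\notin J}|y_h|$ (zero if $j=m$), and write $r:=\Phi_j(y)=p(\Lambda)y$. The following assertions hold, with constants depending only on $m$.*

(i) *$\|\Phi_l(y)\|\ge c\mu$ for $0\le l<j$, where $c>0$.*

(ii) *$\|r\|=O(\eta)$ and $p=\pi_J+O(\eta/\mu)$. Hence, if $\eta/\mu$ is small enough, then $|p(h)|\asymp1$ for $h\notin J$, and $\|r\|\asymp\eta$.*

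(iii) *$r_iy_i=-\sum_{h\notin J}L_i(h)p(h)y_h^2$ for $i\in J$.*

*Proof.* If $\deg\tilde p<j$ and $\tilde p(0)=1$, then $\sum_{i\in J}L_i(0)\tilde p(i)=1$. Thus $|\tilde p(i)|\ge c$ for some $i\in J$, which proves (i).

By minimality, $\|r\|=O(\|\pi_J(\Lambda)y\|)=O(\eta)$. Therefore $p-\pi_J$, which has degree at most $j$ and vanishes at $0$, is $O(\eta/\mu)$ on $J$. Interpolation gives (ii). Assertion (iii) is (2.1) with $\pi=L_i$. □

## 3. Improved convergence orders for Algorithm 1.1

We follow the spectral components of $b_k$ on a logarithmic scale. A *profile* is a vector $u\in[0,\infty]^m$ with $\min_iu_i=0$. A *transition* is a triple $(u,\gamma,u')$, with profiles $u,u'$ and $\gamma\in[\nu-1,\infty]$, subject to the following condition: if $\gamma<1$, then there is a set $I\subseteq\{i:u_i\le\gamma\}$ such that

$$|I|>|\{i:u_i<\gamma\}| \tag{3.1}$$

and

$$u_i'=\frac{\gamma-u_i}{1+\gamma}\quad\text{for each $i\in I$ with }u_i>2\gamma-1. \tag{3.2}$$

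Given a regular sequence, write $\bar A=\sum_{i=1}^m\lambda_iP_i$, where the $\lambda_i>0$ are distinct and the $P_i$ are the spectral projections. Some $P_i$ are taken to be zero if $\bar A$ has multiple eigenvalues. For large $k$, define $u_k\in[0,\infty]^m$ and $\gamma_k$ by

$$\|P_ib_k\|=\|b_k\|^{1+u_{k,i}},\qquad \|b_{k+1}\|=\|b_k\|^{1+\gamma_k}.$$

**Proposition 3.1.** *Every cluster point $(u,\gamma,u')$ of $(u_k,\gamma_k,u_{k+1})$ is a transition.*

*Proof.* Since $\max_i\|P_ib_k\|\ge\|b_k\|/\sqrt m$, both $u$ and $u'$ are profiles. Lemma 2.1 gives $\gamma\ge\nu-1$.

Assume that $\gamma<1$. We work along a subsequence and write $b,r,b_+$ for $b_k,r_k,b_{k+1}$. By Lemma 2.1, $\|r\|/\|b_+\|\to1$ and $\|b\|^2=o(\|r\|)$. The residual polynomials $p$ have bounded coefficients, by the location of their zeros. We may therefore assume that they have a common degree $j$, that $p\to\bar p$, and that $\|P_ib\|/\|r\|\to a_i\in[0,\infty]$ for each $i$.

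Put $\mu_i:=\langle P_ir,P_ib\rangle/\|r\|^2$. From $A_k=\bar A+O(\|b\|)$ we obtain

$$P_ir=p(\lambda_i)P_ib+O(\|b\|^2), \tag{3.3}$$

and, using (2.1) as well,

$$\sum_ip(\lambda_i)\mu_i\to1,\qquad \sum_i\lambda_i^\sigma\pi(\lambda_i)\mu_i\to0\quad\text{for each fixed $\pi$ with }\deg\pi<j. \tag{3.4}$$

Indeed, the errors in both relations of (3.4) are $O(\|b\|^2/\|r\|)$.

Let $D:=\{i:a_i=\infty\}$. By (3.3), $\bar p(\lambda_i)=0$ for $i\in D$. As $\bar p(0)=1$, it follows that $|D|\le j$. For $i\notin D$, the numbers $|\mu_i|\le\|P_ib\|/\|r\|$ are bounded. Taking for $\pi$ the Lagrange polynomials of the nodes $\lambda_i$, $i\in D$, we see that the remaining $\mu_i$ are bounded too. So we may assume that $\mu_i\to\bar\mu_i$ for all $i$.

Put $I:=\{i:\bar\mu_i\ne0\}$. This set is nonempty by the first relation in (3.4). The second relation forces $|I|>j$, since otherwise $\pi$ could be chosen to vanish at all but one of the nodes $\lambda_i$, $i\in I$. If $u_i<\gamma$, then $i\in D$, and so (3.1) holds. If $i\in I$, then $a_i>0$, and so $u_i\le\gamma$.

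Finally, let $i\in I$. By (3.3), $P_ir$ lies within $O(\|b\|^2)$ of the line spanned by $P_ib$. Hence

$$\|P_ib_+\|=\frac{|\mu_i|\,\|r\|^2}{\|P_ib\|}+O(\|b\|^2)=\|b\|^{1+2\gamma-u_i+o(1)}+O(\|b\|^2).$$

If $u_i>2\gamma-1$, the first term dominates. Then $(1+\gamma)(1+u_i')=1+2\gamma-u_i$, which is (3.2). □

A *chain* of length $N$ consists of transitions $(u^t,\gamma_t,u^{t+1})$, $0\le t<N$. We say that chains *grow at rate* $\rho$ if there is $c>0$ such that $\prod_{t<N}(1+\gamma_t)\ge c\rho^N$ for all $N$ and all chains of length $N$. For $\nu\in(1,3/2)$, put

$$\omega(\nu):=\min\left\{\frac32,\ \min_l\left(\frac{2\nu}{1-(l-1)(\nu-1)}\right)^{1/(l+1)}\right\}, \tag{3.5}$$

where $l$ runs over the positive integers with $(l-1)(\nu-1)<1$.

**Lemma 3.2.** *Let $\nu\in(1,3/2)$ and $q:=q(\nu)=\min\{3/2,1/(2-\nu)\}$.*

(i) *Every chain of length $m$ has a step with $1+\gamma_t\ge q$, and chains grow at rate $\nu(q/\nu)^{1/(m-1)}$.*

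(ii) *If $\nu\ge35/24$, then chains grow at rate $\nu(3/(2\nu))^{1/\lceil m/2\rceil}$.*

(iii) *If $m=2$, then chains grow at rate $\omega(\nu)$.*

*Proof.* (i) Put $n_t:=|\{i:u^t_i<\nu-1\}|$, so that $1\le n_t\le m$. Suppose that $1+\gamma_t<q$. Then (3.2) applies to all of $I$ and gives $u_i^{t+1}\le\gamma_t/(1+\gamma_t)<\nu-1$ there. Hence $n_{t+1}\ge n_t+1$ by (3.1). This cannot happen $m$ times in succession.

Next, put $w_t:=0$ if $1+\gamma_t<q$, $w_t:=2$ if $\gamma_t\ge1$, and $w_t:=1$ otherwise. When $\gamma_t<1$, (3.1) gives $n_t\le m-1$. Thus in all cases

$$n_{t+1}\ge n_t+1-(m-1)w_t,$$

and so $\sum_tw_t\ge N/(m-1)-1$. Moreover $q^2\le2\nu$: use $q\le3/2$ if $\nu\ge9/8$, and $q\le8/7$ otherwise. Therefore $1+\gamma_t\ge\nu(q/\nu)^{w_t}$, and (i) follows.

(ii) Put $\ell:=\lceil m/2\rceil$ and $\beta:=1-4/(3\nu)>0$. This time let

$$w_t:=\begin{cases}0,&\gamma_t<1/2,\\ 1,&1/2\le\gamma_t<(1+\beta)/2,\\ 2,&\gamma_t\ge(1+\beta)/2.\end{cases}$$

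The assumption $\nu\ge35/24$ is equivalent to $(3+\beta)/2\ge9/(4\nu)$. Hence

$$1+\gamma_t\ge\nu\big(3/(2\nu)\big)^{w_t}. \tag{3.6}$$

We construct sets $T_t\subseteq\{1,\dots,m\}$ with two properties:

(a) $u_i^t\in\{0\}\cup[\beta,1/3]$ for $i\in T_t$, and at most $\ell$ of these values are zero;

(b) $|T_{t+1}|\ge|T_t|+1-\ell w_t$.

Summing (b) gives $\sum_tw_t\ge(N-m)/\ell$, which together with (3.6) proves (ii).

Let $T_0$ consist of one index with $u_i^0=0$. If $w_t=2$, choose $T_{t+1}$ in the same way. Then (b) holds because $|T_t|\le2\ell$.

Now let $w_t\le1$, and write $u,\gamma$ for $u^t,\gamma_t$. Since $\gamma\ge\nu-1>1/3$, we have $T_t\subseteq\{i:u_i<\gamma\}$. By (3.1), the set $I$ has at least $|T_t|+1$ elements in $T_t\cup\{i:u_i=\gamma\}$. Let $K$ consist of exactly $|T_t|+1$ of them. Then

$$|\{i\in K:u_i=\gamma\}|\le\min\{|T_t|+1,\ m-|T_t|\}\le\ell. \tag{3.7}$$

Put $T_{t+1}:=K$ if $w_t=0$, and $T_{t+1}:=\{i\in K:u_i\ne0\}$ if $w_t=1$. At most $\ell$ indices are removed, by (a), so (b) holds.

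Every $i\in T_{t+1}$ satisfies $u_i>2\gamma-1$, because $2\gamma-1$ is negative if $w_t=0$ and is less than both $\beta$ and $\gamma$ if $w_t=1$. Thus (3.2) applies. If $u_i=\gamma$, it gives $u_i^{t+1}=0$. Otherwise $u_i\le1/3$, and

$$\beta\le\frac{\gamma-1/3}{1+\gamma}\le u_i^{t+1}\le\frac{\min\{\gamma,1-\gamma\}}{1+\gamma}\le\frac13.$$

In view of (3.7), property (a) holds for $T_{t+1}$.

(iii) If $m=2$ and $\gamma_t<1$, then (3.1) shows that $I=\{1,2\}$ and that the entries of $u^t$ are $0$ and $\gamma_t$. Call a step short if $\gamma_t<1/2$. After a short step, (3.2) shows that either $\gamma_{t+1}\ge1$ or $1/\gamma_{t+1}=1/\gamma_t+1$. In the latter case the next step is short too.

Consider a maximal run of $l$ short steps, the last of which has the value $\gamma\ge\nu-1$. Then $(l-1)\gamma<1$, and the product of the factors $1+\gamma_t$ over the run telescopes to

$$\frac{1+\gamma}{1-(l-1)\gamma}\ge\frac{\nu}{1-(l-1)(\nu-1)}.$$

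Unless it ends the chain, the run is followed by a factor at least $2$, and these $l+1$ steps contribute at least $\omega(\nu)^{l+1}$. A final run has bounded length, and every other step contributes at least $3/2$. This proves (iii). □

**Theorem 3.3.** *Every regular sequence generated by Algorithm 1.1 satisfies $R\ge\nu$ and $Q\ge q(\nu)$. If $\nu<3/2$, then*

$$R\ge\nu\big(q(\nu)/\nu\big)^{1/(m-1)}>\nu.$$

*If $35/24\le\nu<3/2$, then $R\ge\nu(3/(2\nu))^{1/\lceil m/2\rceil}$. If $m=2$ and $\nu<3/2$, then $R\ge\omega(\nu)$.*

*Proof.* By Lemma 2.1, both orders may be computed from $E_k:=-\ln\|b_k\|$, and both are at least $\nu$. Let $\nu<3/2$ and fix $N$. By compactness and Proposition 3.1, every sequence of indices $k\to\infty$ has a subsequence along which $(u_k,\gamma_k,\dots,\gamma_{k+N-1},u_{k+N})$ converges to a chain. Taking $N=m$ and using Lemma 3.2(i), we get $Q\ge q(\nu)$.

If chains grow at rate $\rho$, the same argument gives $\liminf_kE_{k+N}/E_k\ge c\rho^N$. Hence $R\ge c^{1/N}\rho$ for every $N$, and so $R\ge\rho$. Lemma 3.2 now gives the remaining assertions. □

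## 4. Sharpness of the convergence orders

Fix any $\theta>0$ and let $\theta_k\equiv\theta$. A sequence of nonzero vectors $y_k\to0$ in $\mathbb R^m$ is called a *model* if there are integers $j_k\ge1$ such that

(M1) $y_{k+1}=\Phi_{j_k}(y_k)+O(\|y_k\|^2)$;

(M2) $\|\Phi_{j_k}(y_k)\|\le(\theta/m)\|y_k\|^\nu$ for all large $k$;

(M3) $\min_{j<j_k}\|\Phi_j(y_k)\|/\|y_k\|^\nu\to\infty$.

**Proposition 4.1.** *Let $\{y_k\}$ be a model and let $n\ge m$. For either inner solver, and after finitely many $y_k$ are discarded, there are a map $f:\mathbb R^n\to\mathbb R^m$ with globally Lipschitz derivative and a regular sequence $x_k\to0$ such that $\|x_k\|\asymp\|y_k\|$.*

*Proof.* It suffices to treat $n=m$, since $f$ may be taken independent of any further variables. Put

$$b_k:=\Lambda^{-\sigma/2}y_k,\quad r_k:=\Lambda^{-\sigma/2}\Phi_{j_k}(y_k),\quad h_k:=\sum_{i\ge k}(r_i-b_{i+1}),\quad x_k:=\Lambda^{-1/2}(b_k-h_k).$$

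By (M1) and (M2), $\|b_{k+1}\|=o(\|b_k\|)$ and $h_k=O(\|b_k\|^2)$. Thus we may assume that $\|x_k\|\asymp\|y_k\|$ and $0<\|x_{k+1}\|\le\|x_k\|/2$ for all $k$. Choose a smooth function $\chi$, supported in the ball of radius $1/4$ about $0$ and equal to $1$ near $0$, and define

$$f(x):=\Lambda^{1/2}x+\sum_k\chi\!\left(\frac{x-x_k}{\|x_k\|}\right)h_k. \tag{4.1}$$

The summands have disjoint supports and uniformly bounded second derivatives. Their sum is $O(\|x\|^2)$ and its derivative is $O(\|x\|)$. Hence $f'$ is Lipschitz and $0$ is a regular zero. Moreover, $f(x_k)=b_k$ and $f'(x_k)=\Lambda^{1/2}$.

Since $m^{-1/2}\|y\|\le\|\Lambda^{-\sigma/2}y\|\le\|y\|$, conditions (M2) and (M3) show that, for large $k$, the inner solver at $x_k$ stops after exactly $j_k$ iterations, with residual $r_k$. The resulting step is $\Lambda^{-1/2}(r_k-b_k)=x_{k+1}-x_k$. □

It remains to construct models. In each example the initial vector is taken sufficiently small, and coordinates that are not mentioned are zero.

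**Example 4.2.** We use two periodic schedules of disjoint index sets $J_k,H_k$ and exponents $\rho_k\ge\nu$.

*Schedule A*, for any $\nu\in(1,2]$. The sets $J_k,H_k$ are $\{1\},\{2\}$, exchanged at every step, and $\rho_k:=\max\{\nu,3/2\}$.

*Schedule B*, for $\sqrt2\le\nu\le3/2$ and $\ell:=\lceil m/2\rceil\ge2$. Put $U:=\{2,4,\dots,2\ell-2\}$ and $W:=\{1,3,\dots,2\ell-1\}$. A period consists of the following $\ell$ phases.

| Phase | $J_k$ | $H_k$ | $\rho_k$ |
|---|---|---|---|
| $j=1,\dots,\ell-2$ | $\{2,4,\dots,2j\}$ | $\{2j+2\}$ | $\nu$ |
| $\ell-1$ | $U$ | $W$ | $\nu$ |
| $\ell$ | $W$ | $\{2\}$ | $3/2$ |

Fix a small $\delta>0$. Given $v_k$ with support $J_k$, put $t_k:=\|v_k\|$, $j_k:=|J_k|$ and $y_k:=v_k+z_k$, where $z_k$ has support $H_k$ and norm $\delta t_k^{\rho_k}$. Let $v_{k+1}$ be $\Phi_{j_k}(y_k)$ with its entries outside $J_{k+1}$ replaced by zero.

The direction of $z=z_k$ matters only in phase $\ell-1$. There we take $z_h^2$ proportional to $1/|\pi_U(h)\pi_W'(h)|$ for $h\in W$. Both $\pi_U$ and $\pi_W'$ alternate in sign on $W$, so their product has constant sign there. Consequently,

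$$\sum_{h\in W}\pi_U(h)\pi(h)z_h^2=\text{const}\cdot\sum_{h\in W}\frac{\pi(h)}{\pi_W'(h)}=0\quad\text{if }\deg\pi\le\ell-2,$$

the last sum being a multiple of a divided difference of order $\ell-1$. By (2.1), $\Phi_{\ell-1}(y_k)=\pi_U(\Lambda)z$. Thus all entries on $U$ vanish exactly, and the entries of $v_{k+1}$ on $W$ are comparable with each other.

We claim that

$$\min_{i\in J_k}|v_{k,i}|\ge c\,t_k^{2-1/\nu}\quad\text{and}\quad t_{k+1}\asymp\delta t_k^{\rho_k}, \tag{4.2}$$

with $c>0$ independent of $k$. Since $2-1/\nu<\nu$ and $H_k\subseteq J_{k+1}$, the first relation implies the second by Lemma 2.2(ii). The first relation is clear when $J_k$ is a singleton or $W$. After a phase $j\le\ell-2$, the entry of $v_{k+1}$ on $H_k$ has size $\asymp t_{k+1}$. By Lemma 2.2(iii), its other entries have sizes $\asymp t_{k+1}^2/|v_{k,i}|$, and

$$t_{k+1}^2/|v_{k,i}|\ge t_{k+1}^2/t_k\asymp t_{k+1}^{2-1/\nu}.$$

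These constants depend only on $m,\nu,\delta$, so (4.2) follows by induction.

Now (M3) follows from (4.2) and Lemma 2.2(i), and (M2) follows from Lemma 2.2(ii) if $\delta$ is small. Nonzero entries are erased only in Schedule A and in phase $\ell$. There all entries of $v_k$ on $J_k$ have size $\asymp t_k$, so the erased entries are $O(t_k^{2\rho_k-1})=O(t_k^2)$ by Lemma 2.2(iii). Also $z_{k+1}=O(t_k^{\rho_k\rho_{k+1}})=O(t_k^2)$. This proves (M1).

Hence Schedule A gives $R=Q=\max\{\nu,3/2\}$, and Schedule B gives $R=(\tfrac32\nu^{\ell-1})^{1/\ell}$.

**Example 4.3.** Let $\nu\in(1,3/2)$. Choose $\tau\in(\nu,3/2)$ with $2-1/\tau<\nu$, and put $\rho:=\max\{2/\tau,\,2-1/(2\tau)\}$, so that $\rho\ge8/5>\tau$. Define $\alpha_i:=\tau^{i-1}$ for $i<m$ and $\alpha_m:=\tau^{m-2}\rho$. For small $t>0$, let

$$y^{(1)}=Y(t):=(t^{\alpha_1},\dots,t^{\alpha_m}),\qquad y^{(j+1)}:=\Phi_j(y^{(j)})\quad(1\le j\le m-1).$$

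We claim that, for $j\le m-1$,

$$|y^{(j)}_i|\asymp t^{\alpha_i}\quad(i\ge j),\qquad c\,t^{(2-1/\tau)\alpha_j}\le|y_i^{(j)}|\le Ct^{\alpha_j}\quad(i\le j). \tag{4.3}$$

This is clear for $j=1$. Given (4.3), apply Lemma 2.2 with $J=\{1,\dots,j\}$. By (ii), the entries with $i>j$ keep their orders, and $\|y^{(j+1)}\|\asymp t^{\alpha_{j+1}}$. In (iii) the term $h=j+1$ dominates, so

$$|y_i^{(j+1)}|\asymp t^{2\alpha_{j+1}}/|y_i^{(j)}|\quad(i\le j). \tag{4.4}$$

This gives (4.3) for $j+1$ when $j+1\le m-1$. Each step satisfies (M2), because $\alpha_{j+1}>\nu\alpha_j$, and (M3), by Lemma 2.2(i) and $2-1/\tau<\nu$.

Put $s:=\|y^{(m-1)}\|$. By (4.3) and (4.4), the first $m-1$ entries of $y^{(m)}$ are $O(s^{2\rho-2+1/\tau})=O(s^2)$. The last entry has modulus $t_+\asymp s^\rho$. Replace $y^{(m)}$ by $\pm Y(t_+)$ with its coordinates reversed, choosing the sign so that the last entry is unchanged. The new small entries are $O(s^{\rho\tau})=O(s^2)$, so (M1) holds.

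The ordering of the coordinates played no role, and the cycle can be repeated indefinitely. We obtain a model with $R=(\tau^{m-2}\rho)^{1/(m-1)}$.

**Example 4.4.** Let $\nu\in(1,3/2)$ and let $l$ be as in (3.5). Take $g$ slightly larger than $g_l:=(\nu-1)/(1-(l-1)(\nu-1))$, so that

$$\frac g{1+lg}<\nu-1<\frac g{1+(l-1)g}. \tag{4.5}$$

Start from $te_1+t^{1+g}e_2$. By Lemma 2.2, an application of $\Phi_1$ multiplies the norm by a factor $\asymp t^g$ and preserves the ratio of the smaller entry to the larger one in modulus. Take $l$ such steps. They satisfy (M2) by the right inequality in (4.5).

At the next step take $j_k=2$. The residual is zero, and (M3) holds by the left inequality in (4.5). Then restart with $t^{2(1+lg)}$ in place of $t$, as (M1) permits. This model has $R=(2(1+lg))^{1/(l+1)}$, which tends to the $l$th term in (3.5) as $g\downarrow g_l$.

**Example 4.5.** Let $m\ge4$ and $6/5\le\nu\le4/3$. Put $g:=(\nu-1)/(2-\nu)$, so that

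$$g\ge\frac14,\qquad 1+g=\frac1{2-\nu},\qquad\frac{1+2g}{1+g}=\nu.$$

For $a\in\{2,3\}$, put $a':=5-a$ and $V_a:=\{\pm\sqrt{4-a}\,e_1\pm\sqrt{a-1}\,e_4\}$. Direct calculation shows that, for $v\in V_a$ and $J=\{1,4\}$,

$$L_i(a)=v_i^2/3\quad(i\in J),\qquad\langle v,(\Lambda-a)v\rangle=0,\qquad(\Lambda-a)v/\sqrt2\in V_{a'}. \tag{4.6}$$

Fix a small $\delta>0$, and consider vectors of the form

$$y=tv+\xi e_a+\zeta e_{a'},\qquad v\in V_a,\quad|\xi|\asymp\delta t^{1+g},\quad\zeta=\delta(\xi^2/t)^{1+g}, \tag{4.7}$$

where $t>0$ is small and the constants in $\asymp$ are absolute. For fixed $\delta$ we have $\zeta\asymp|\xi|^{1+2g}$. As $g\ge1/4$, this gives $\zeta^2=O(|\xi|^3)$.

First take two inner iterations. By Lemma 2.2(ii), both $p(a)$ and $p(a')$ tend to $-1/2$ as $t\to0$. By Lemma 2.2(iii) and (4.6),

$$\Phi_2(y)=y'+O(\zeta^2/t),\qquad y':=p(a)\xi e_a-\frac{p(a)\xi^2}{3t}\,v+p(a')\zeta e_{a'}.$$

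The error is $O(t^2)$, and we let $y'$ be the next term of the model.

Next take one inner iteration. By (4.6), the Rayleigh quotient of $\Lambda$ at $y'$ is $a+O(\zeta^2/\xi^2)$. This quotient is the zero of the residual polynomial, so

$$\Phi_1(y')=(1-\Lambda/a)y'+O(\zeta^2/|\xi|)=t_+v_++\xi_+e_{a'}+O(\xi^2),$$

where

$$v_+\in V_{a'},\qquad t_+=\frac{\sqrt2\,|p(a)|\,\xi^2}{3at},\qquad\xi_+=(1-a'/a)\,p(a')\,\zeta.$$

By the definition of $\zeta$, we have $|\xi_+|\asymp\delta t_+^{1+g}$, with absolute constants that do not depend on those in (4.7). Let the next term be

$$y'':=t_+v_++\xi_+e_{a'}+\zeta_+e_a,\qquad\zeta_+:=\delta(\xi_+^2/t_+)^{1+g}.$$

It again has the form (4.7), so the construction can be repeated. Since $\zeta_+\asymp|\xi|^{(1+2g)^2}=O(\xi^2)$ and $\|y'\|\asymp|\xi|$, condition (M1) holds at both steps.

Condition (M3) follows from Lemma 2.2(i). The first step satisfies (M2) because $1+g>\nu$. For the second step, and for $t$ small,

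$$\|\Phi_1(y')\|\le C\xi^2/t\le C'\delta^{2-\nu}\|y'\|^\nu$$

with $C'$ independent of $\delta$. Thus (M2) holds if $\delta$ is small.

The steps of this model alternately have the orders $1/(2-\nu)$ and $\nu$. Hence $Q=1/(2-\nu)$.

**Theorem 4.6.** *Let $2\le m\le n$ and $\nu\in(1,2]$. For either inner solver the following assertions hold. They remain true if $\{\theta_k\}$ is restricted to any prescribed positive constant.*

(i) *If $\nu\ge35/24$, then $R^*(\nu,m)$ is given by (1.4), and the infimum is attained.*

(ii) *If $\nu<3/2$, then*

$$\nu^{m-2}\min\Big\{\frac32,\frac1{2-\nu}\Big\}\le R^*(\nu,m)^{m-1}\le\nu^{m-2}\max\Big\{\frac2\nu,\,2-\frac1{2\nu}\Big\}.$$

*In particular, $R^*(\nu,m)-\nu\asymp1/m$, with constants depending on $\nu$. Moreover, $R^*(\nu,2)=\omega(\nu)$.*

(iii) *If $\nu\ge4/3$, or if $\nu\ge6/5$ and $m\ge4$, then $Q^*(\nu,m)=q(\nu)$, and the infimum is attained.*

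*Proof.* Theorem 3.3 gives all the lower bounds. For the upper bounds, apply Proposition 4.1 to the models above. Assertion (i) follows from Example 4.2, using Schedule A if $m=2$ or $\nu\ge3/2$, and Schedule B otherwise; note that $35/24>\sqrt2$. For (ii), let $\tau\downarrow\nu$ in Example 4.3, and use Schedule A and Example 4.4 for the value at $m=2$. Assertion (iii) follows from Schedule A and Example 4.5. □

**Remark 4.7.** By Example 4.2 and the $l$th step of each cycle in Example 4.4, the exponent in the one-step estimate (1.3) of [3] cannot be raised for any $\nu\in(1,2]$. The R-order that it implies can be raised, for these solvers and fixed $m$, exactly when $\nu<3/2$.

**Remark 4.8.** Theorem 4.6 also holds for the truncated Newton method of [8], with unit steps and the control (1.2), near a minimizer of $\varphi:\mathbb R^m\to\mathbb R$ with positive definite, locally Lipschitz Hessian. Indeed, Lemma 2.1, and hence section 3, applies to $b_k=\nabla\varphi(x_k)$ and $A_k=\nabla^2\varphi(x_k)$. In Proposition 4.1 one takes $x_k:=\Lambda^{-1}(b_k-h_k)$ and replaces (4.1) by

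$$\varphi(x):=\tfrac12\langle x,\Lambda x\rangle+\sum_k\chi\!\left(\frac{x-x_k}{\|x_k\|}\right)\langle h_k,x-x_k\rangle.$$

The summands have uniformly bounded third derivatives.

**Remark 4.9.** Some restriction on $\nu$ in (1.4) is necessary. If $\nu<11/8$, then $\max\{2/\nu,2-1/(2\nu)\}<9/(4\nu)$, so for large $m$ the upper bound on $R^*$ in Theorem 4.6(ii) is smaller than $\nu(3/(2\nu))^{1/\lceil m/2\rceil}$. We have not determined $R^*(\nu,m)$ exactly for $m\ge3$ and $\nu<35/24$, nor $Q^*(\nu,m)$ outside the ranges in Theorem 4.6(iii). Our examples belong to the class considered in [3], namely maps with a Lipschitz Jacobian, and we make no claim of sharpness within smoother classes.

## References

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math. **11** (1959), 1–16.

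[2] A. H. Baker, E. R. Jessup and Tz. V. Kolev, *A simple strategy for varying the restart parameter in GMRES(m)*, J. Comput. Appl. Math. **230** (2009), 751–761.

[3] J. F. Bao, S. M. Guu, J. Wang, Y. Hu and C. Li, *On convergence of a truncated Gauss-Newton method for solving underdetermined nonlinear least squares problems*, J. Nonlinear Convex Anal. **19** (2018), 2235–2246.

[4] J. F. Bao, C. Li, W. P. Shen, J. C. Yao and S. M. Guu, *Approximate Gauss-Newton methods for solving underdetermined nonlinear least squares problems*, Appl. Numer. Math. **111** (2017), 92–110.

[5] E. Cătinaş, *A survey on the high convergence orders and computational convergence orders of sequences*, Appl. Math. Comput. **343** (2019), 1–20.

[6] M. J. Colbrook, G. Stepaniants and A. Townsend, *A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics*, arXiv:2609.04659, 2026.

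[7] R. S. Dembo, S. C. Eisenstat and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal. **19** (1982), 400–408.

[8] R. S. Dembo and T. Steihaug, *Truncated-Newton algorithms for large-scale unconstrained optimization*, Math. Programming **26** (1983), 190–212.

[9] G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math. **11** (1968), 57–76.

[10] J. Liesen and Z. Strakoš, *Krylov Subspace Methods: Principles and Analysis*, Oxford University Press, Oxford, 2013.

[11] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.

[12] Q. Rebjock and N. Boumal, *Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices*, arXiv:2311.07404, 2023.

[13] E. Vecharynski and J. Langou, *The cycle-convergence of restarted GMRES for normal matrices is sublinear*, SIAM J. Sci. Comput. **32** (2010), 186–196.
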